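# A Threshold at exp(√d) Copies for Lifting Product Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *lift* of a Markov chain splits each state into several copies, without changing the stationary flow, in order to mix faster. Chen, Lovász and Pak on finite spaces, and Ramanan and Smith on continuous ones, showed that lifting can at best take the square root of the mixing time, up to logarithmic factors. These factors make their bounds vacuous for high-dimensional product chains. We find the correct bound for such chains as a function of the number of copies.

Let $d$ coordinates move independently and simultaneously according to a fixed reversible kernel with bounded density and second largest absolute eigenvalue $\rho\in(0,1)$. We prove that every lift with $k$ copies per state needs at least $t_*-O(1)$ steps to mix, where
$$t_*=\frac{1}{\log(1/\rho)}\,\log\frac{d}{\sqrt d+\log k}.$$
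In particular, $e^{\sqrt d}$ copies save only a bounded number of steps. For each $k\le e^d$ we construct a lift whose projection to the original space mixes, from every starting state, within $t_*+O(\sqrt{\log d})$ steps. If the label of the copy must mix too, our upper bound is larger by a factor of 11.

## 1. Introduction

The cost of a Markov chain Monte Carlo method is governed by the time its chain takes to forget the starting point. One way to shorten this time is to give the chain some memory. A *lift* does so by attaching a label to each state, subject to the rule that one stationary step, with the labels erased, is a step of the original chain. Very little memory can be enough. Diaconis, Holmes and Neal [4] used two copies of each state to reduce the mixing time of a walk on $n$ points from $\Theta(n^2)$ to $\Theta(n)$. This paper asks how many copies are needed before lifting helps in high dimension, and how much it helps after that.

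The basic limit on lifting is due to Chen, Lovász and Pak [3]. If a finite chain has mixing time $\tau$ and stationary distribution $\pi$, then each of its lifts has mixing time $\widehat\tau$ at least of order $\sqrt{\tau/\log(1/\min_x\pi(x))}$. Ramanan and Smith [11] extended this to lazy reversible chains on continuous spaces whose moves are mixtures of restrictions of $\pi$ to sets of measure at least $\pi_*$. Under regularity conditions they proved
$$\widehat\tau\ \ge\ c_0\sqrt{\frac{\tau}{\log(4/\pi_*)}},\tag{1.1}$$
where $c_0\le1$ depends on two further parameters of the chain. Their main example is the walk on the circle with steps uniform on $[-c,c]$.

Consider the same walk on the torus $\mathbb T^d$, with $c$ fixed and $d$ large. Then $\tau$ has order $\log d$ and $\log(1/\pi_*)$ has order $d$, so the right side of (1.1) tends to zero. Later lower bounds in terms of conductance [1] or the spectral gap [6, 7] do not help, because these quantities stay of order one. The characterization of the best lift by multicommodity flows in [3] places no limit on the number of copies. The recent dimension-free acceleration on $\mathbb T^d$ in [5] uses a continuum of copies and concerns the $L^2$ rate. Nor can a bound on the number of copies be enough by itself: Hermon and Peres [8] showed that even a reversible two-copy lift can gain a factor logarithmic in the number of states.

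Our main result, Theorem 1, treats the $d$-fold product of any fixed reversible kernel with bounded density and second largest absolute eigenvalue in $(0,1)$. For lifts with at most $e^{\sqrt d}$ copies, it improves the square-root bound to
$$\widehat\tau\ \ge\ \tau-O(1).$$
It also shows where this improvement stops. With $\exp(d^a)$ copies, $0\le a\le1$, the least time in which the projection of a lift can mix is
$$\big(\min\{1,\,2(1-a)\}+o(1)\big)\,\tau.\tag{1.2}$$
For the mixing time of the whole lifted chain, we prove the same lower bound and match it up to a universal factor. We know of no earlier lower bound for lifts of these chains that grows with $d$.

We outline the two halves of the proof. Product chains have a cutoff [2], and the usual eigenfunction statistic detects it (compare [13]). If $\phi$ is a slowest eigenfunction of one coordinate, then $\sum_i\phi(X_{0,i})\phi(X_{t,i})$ has size $d\rho^t$, against noise of size $\sqrt d$. Expanding this statistic forwards in time suggests that a lift could shift it by $\sqrt{d\log k}$. We expand it both forwards and backwards, in the spirit of Lyons and Zheng [10], and find that the shift is only $O(\sqrt d+\log k)$.

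For the upper bound, the lift keeps records on a small random fraction of the coordinates. Much later it pushes these coordinates so as to cancel, in distribution, the small bias that remains in the others. The pushes are chosen by a rule from control theory: dead-beat feedback [9], applied to a prediction of the delayed output [12]. As in [1], a clock is used to carry out moves that take several steps.

Section 2 gives definitions and states the results. Section 3 proves a correlation bound for lifts of general reversible chains. Section 4 constructs the fast lift, and Section 5 deduces Theorem 1. Appendix A treats lazy product kernels, including the $d$-dimensional version of the example in [11].

## 2. Definitions and Main Results

### 2.1. Notation and Definitions

All state spaces are standard Borel and all logarithms are natural. We write $\mathcal L_z(\cdot)$ for a law when the chain is started at $z$. For a kernel $K$ with stationary distribution $\pi$, we write $\pi\otimes K$ for the measure $\pi(dx)K(x,dy)$.

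**Definition 2.1 (Lift with $k$ copies).** Let $K$ be a kernel on $\Omega$ with stationary distribution $\pi$. A *$k$-lift* of $K$ is a Markov chain $\widehat X_t=(X_t,V_t)$ on a measurable subset of $\Omega\times\{1,\dots,k\}$, together with a stationary distribution $\widehat\pi$, such that $(X_0,X_1)\sim\pi\otimes K$ when $\widehat X_0\sim\widehat\pi$. We call $X_t$ the *position* and $V_t$ the *label*.

This is the definition of [3, 11], with fibres of size at most $k$. The label may depend on all the coordinates in any way. For $0<\epsilon<1$, set
$$\widehat\tau(\epsilon)=\inf\Big\{t:\sup_z\|\mathcal L_z(\widehat X_t)-\widehat\pi\|_{TV}<\epsilon\Big\},\qquad
\overline\tau(\epsilon)=\inf\Big\{t:\sup_z\|\mathcal L_z(X_t)-\pi\|_{TV}<\epsilon\Big\}.$$
Both suprema run over all states of the lift, and both are nonincreasing in $t$ by the Markov property. The first quantity is the mixing time used in [11]. The second is the *marginal mixing time* of [1], which measures the time needed to obtain a sample from $\pi$. Clearly $\overline\tau(\epsilon)\le\widehat\tau(\epsilon)$. We write $\tau(\epsilon)$ for the mixing time of $K$, and omit $\epsilon$ when it equals $1/4$.

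### 2.2. Statement of Main Results

**Assumptions 2.2.** Let $P$ be a Markov kernel on a probability space $(S,\mu)$ such that:

1. $P(x,dy)=p(x,y)\mu(dy)$, where $p$ is symmetric and bounded by a constant $D_0$.
2. The norm $\rho$ of $P$ on the mean-zero functions in $L^2(\mu)$ satisfies $0<\rho<1$.

Let $\Omega=S^d$, $\pi=\mu^{\otimes d}$ and $K=P^{\otimes d}$. Put
$$\lambda=\log\frac1\rho,\qquad t_*=t_*(d,k)=\frac1\lambda\log\frac d{\sqrt d+\log k}.$$

Asymptotic notation refers to $d\to\infty$ with $P$ and $\epsilon$ fixed, and is uniform in $k$.

**Theorem 1 (Best lift with $k$ copies).** *Let Assumptions 2.2 hold and fix $0<\epsilon<1$. There is a constant $C=C(P,\epsilon)$ such that the following hold for all large $d$ and all $1\le k\le e^d$, with $T=t_*+C\sqrt{\log d}$.*

*(a) Every $k$-lift of $K$ satisfies $\widehat\tau(\epsilon)\ge\overline\tau(\epsilon)\ge t_*-C$. Moreover, $|\tau(\epsilon)-\frac{\log d}{2\lambda}|\le C$.*

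*(b) Some $k$-lift of $K$ satisfies $\overline\tau(\epsilon)\le T$.*

*(c) Some $k$-lift of $K$ satisfies $\widehat\tau\le11\,T$. If $\epsilon\ge4/5$, it also satisfies $\widehat\tau(\epsilon)\le(6-5\epsilon)\,T$.*

*One can replace $\sqrt{\log d}$ by $\log\log d$ if $S$ is finite, or if $S$ is a torus or a compact subset of Euclidean space and the density of $P^2$ is Lipschitz.*

**Remark 2.3.**

1. The bound on the density corresponds to the condition $\pi_*>0$ of [11], under which the moving part of the kernel has density at most $1/\pi_*$. A finite, irreducible, aperiodic, reversible chain satisfies Assumptions 2.2 unless it reaches stationarity in one step.
2. Parts (a) and (b) give (1.2).
3. By part (c), the leading constant in (a) is also sharp for $\widehat\tau(\epsilon)$ in the limit $\epsilon\to1$. For each $a>1/2$, therefore, some lift with $\exp(d^a)$ copies improves part of the full mixing profile by a constant factor. We do not determine the leading constant of the best $\widehat\tau(1/4)$ when $1/2<a<1$.

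**Example 1.** Fix $0<c<1/4$, and let $K$ be the walk on $\mathbb T^d$ with steps uniform on $[-c,c]^d$. Here $D_0=1/(2c)$, $\rho=\sin(2\pi c)/(2\pi c)$, and the two-step density is Lipschitz. No lift with $e^{\sqrt d}$ copies saves more than $O(1)$ steps. With $\exp(d^{3/4})$ copies, the best marginal mixing time is $\tau/2+O(\log\log d)$. With $e^d$ copies, there is a lift with $\widehat\tau=O(\log\log d)$.

The lower bound comes from the following estimate, which does not need a product structure.

**Theorem 2 (Correlation bound).** *Let $K$ be any kernel that is reversible with respect to a probability measure $\pi$. Let $F:\Omega\to\mathbb R^m$ have coordinates that are orthonormal in $L^2(\pi)$. Suppose that for some $\sigma>0$ and some real $\zeta$ with $0<|\zeta|<1$,*
$$\int e^{\langle u,\,F(y)-\zeta F(x)\rangle}K(x,dy)\le e^{\sigma^2|u|^2/2}\qquad(x\in\Omega,\ u\in\mathbb R^m).\tag{2.1}$$
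*Then every $k$-lift of $K$, started from $\widehat\pi$, satisfies for all $t\ge0$*
$$\mathbb E\Big|\langle F(X_0),F(X_t)\rangle-\zeta^t|F(X_0)|^2\Big|\le\frac{7\sigma^2}{(1-|\zeta|)^2}\big(\sqrt m+\log k\big).$$

## 3. Correlation Bound for Lifts

In this section we prove Theorem 2. We first bound the effect of conditioning on the second moments of a sub-Gaussian vector. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 3.1.** *Let $\nu,\nu'$ be probability measures on $\mathbb R^m$. Suppose that $\int e^{\langle u,g\rangle}\nu(dg)\le e^{\sigma^2|u|^2/2}$ for all $u$, and that $w\nu'\le\nu$ for some $w\in(0,1]$. Then $\Sigma=\int gg^{\mathsf T}\nu'(dg)$ satisfies*
$$\|\Sigma\|_{HS}\le6\sigma^2\big(\sqrt m+\log(1/w)\big).$$

*Proof.* Let $\Pi$ be an orthogonal projection of rank $j$, and let $\xi$ be a standard Gaussian vector. Then
$$\int e^{|\Pi g|^2/(4\sigma^2)}\nu(dg)=\mathbb E\int e^{\langle\Pi\xi,g\rangle/(\sqrt2\sigma)}\nu(dg)\le\mathbb E\,e^{|\Pi\xi|^2/4}=2^{j/2}.$$
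Jensen's inequality under $\nu'$ now gives $\operatorname{tr}(\Pi\Sigma)\le\sigma^2(2j+4\log(1/w))$. Take $\Pi$ to project onto the top $j$ eigenvectors of $\Sigma$. It follows that the $j$th largest eigenvalue is at most $\sigma^2(2+4j^{-1}\log(1/w))$. The triangle inequality in $\ell^2$ finishes the proof, since $4(\sum_j j^{-2})^{1/2}<6$. ∎

*Proof of Theorem 2.* Define forward and backward increments by
$$G_j=F(X_{j+1})-\zeta F(X_j),\qquad G_i^*=F(X_{i-1})-\zeta F(X_i).$$
Telescoping gives
$$F(X_t)=\zeta^tF(X_0)+\sum_{j=0}^{t-1}\zeta^{t-1-j}G_j,\qquad F(X_0)=\zeta^jF(X_j)+\sum_{i=1}^j\zeta^{i-1}G_i^*.$$
Take the inner product of the first identity with $F(X_0)$, and substitute the second identity in the $j$th term. This yields
$$\langle F(X_0),F(X_t)\rangle-\zeta^t|F(X_0)|^2=\zeta^{t-1}\sum_{j=0}^{t-1}\langle F(X_j),G_j\rangle+\sum_{1\le i\le j<t}\zeta^{i-1}\zeta^{t-1-j}\langle G_i^*,G_j\rangle.\tag{3.1}$$

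The pair $(X_j,X_{j+1})$ has law $\pi\otimes K$. Thus (2.1) gives $\mathbb E[\langle F(X_j),G_j\rangle^2\mid X_j]\le\sigma^2|F(X_j)|^2$, and so
$$\mathbb E|\langle F(X_j),G_j\rangle|\le\sigma\sqrt m.\tag{3.2}$$

For the second sum, let $w(x,v)=\mathbb P[V_0=v\mid X_0=x]$. There are at most $k$ labels, so $\mathbb E\log(1/w(\widehat X_0))\le\log k$. Given $X_j=x$, the position $X_{j+1}$ has law $K(x,\cdot)$. Since $K$ is reversible, so does $X_{j-1}$. Given $\widehat X_j=(x,v)$, both positions therefore have laws bounded by $K(x,\cdot)/w(x,v)$, for $\widehat\pi$-almost every $(x,v)$. Set
$$\Sigma_j=\mathbb E[G_jG_j^{\mathsf T}\mid\widehat X_j],\qquad\Sigma_i^*=\mathbb E[G_i^*G_i^{*\mathsf T}\mid\widehat X_i].$$
By Lemma 3.1, each of these has expected Hilbert–Schmidt norm at most $6\sigma^2(\sqrt m+\log k)$.

Let $i\le j$ and condition on $\widehat X_i,\dots,\widehat X_j$. By the Markov property of the lift, $G_i^*$ and $G_j$ are then independent, with second moment matrices $\Sigma_i^*$ and $\Sigma_j$. Hence
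$$\mathbb E|\langle G_i^*,G_j\rangle|\le\mathbb E\sqrt{\operatorname{tr}(\Sigma_i^*\Sigma_j)}\le\tfrac12\mathbb E\big(\|\Sigma_i^*\|_{HS}+\|\Sigma_j\|_{HS}\big)\le6\sigma^2(\sqrt m+\log k).\tag{3.3}$$

Write $\Gamma=\sigma/(1-|\zeta|)$ and note that $t|\zeta|^{t-1}\le(1-|\zeta|)^{-1}$. By (3.2) and (3.3), the expected absolute value of (3.1) is at most
$$\Gamma\sqrt m+6\Gamma^2(\sqrt m+\log k).$$
Finally, (2.1) forces $\mathbb E[G_0\mid X_0]=0$. Each coordinate of $G_0$ thus has variance $1-\zeta^2$, and this is at most $\sigma^2$. So $\Gamma\ge1$, and the theorem follows. ∎

## 4. An Optimal Lift

### 4.1. A General Upper Bound

Assumptions 2.2 are in force from now on. Let $R(x,dy)=P(x,dy)-\mu(dy)$, so that $\mu R=0$. Let $r_j$ be the density of $R^j$, so that $P^j$ has density $1+r_j$. For $j\ge2$ we have
$$r_j(x,y)=\big\langle R^{j-2}r_1(x,\cdot),\,r_1(y,\cdot)\big\rangle_{L^2(\mu)},\qquad\|r_1(x,\cdot)\|_{L^2(\mu)}^2\le D_0.\tag{4.1}$$
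Thus $|r_j|\le D\rho^j$ everywhere for $j\ge2$, where $D=D_0/\rho^2$.

Call a finite measurable partition of $S$ an *$L$-partition* if
$$\sup_y|r_L(x,y)-r_L(x',y)|\le d^{-3}\tag{4.2}$$
whenever $x$ and $x'$ lie in the same cell. Since $r_{j+1}(x,y)=\int r_j(x,u)P(y,du)$, the same bound then holds for every $r_j$ with $j\ge L$.

**Theorem 3 (A fast lift).** *Let Assumptions 2.2 hold, let $\sqrt d\le\log k\le d$, and let $L$ be an integer with $2\lambda^{-1}\log\log d\le L\le\log d$. Suppose that there is an $L$-partition with $N$ cells, where $\log N\le d^{1/8}$. Then for large $d$ there are a $k$-lift of $K$ and an integer*
$$2\le t_0\le t_*+O\big(L+\log\log(dN)\big)$$
*such that $\sup_z\|\mathcal L_z(X_{t_0})-\pi\|_{TV}=o(1)$. The estimates are uniform in $k$, $L$ and $N$.*

We use the parameters
$$B=\frac{\log k}{2\log(dN)},\qquad\eta=\frac B{d\log^4d},\qquad M=\Big\lceil\frac{\log(8D/\eta)}{\lambda L}\Big\rceil,\qquad t_0=(M+2)L,$$
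and we put $\gamma=1/(2M)$, $\beta=1-\gamma$ and $\theta=\beta^{-M}\le2$. For large $d$,
$$d^{1/4}\le B\le d,\quad1\le M\le\log d,\quad d^{-1}\le\eta\le\gamma,\quad8D\rho^{ML}\le\eta,\quad32MD\rho^L\le1.\tag{4.3}$$
Also $t_0\le\lambda^{-1}\log(8D/\eta)+3L$. Since $\log k\ge\sqrt d$, this gives the stated bound on $t_0$.

We first build a lift with no limit on the number of labels, in which the position becomes exactly stationary and most coordinates store nothing. We then merge labels until at most $k$ remain.

### 4.2. A Lift with Exact Cancellation

We describe one coordinate. Time is divided into *blocks* of $L$ steps. Between blocks, the coordinate has a position $x$ and may hold one *token* $(i,s,z)$. The token consists of an age $i\in\{1,\dots,M\}$, a sign $s\in\{\pm1\}$ and a point $z\in S$.

Let $q=R^L$, and let $q_i=r_{iL}$ be the density of $q^i$. At the start of each block, the coordinate draws an *instruction* from the following table. The instruction determines a function $h$ of the position $y$ at the end of the block, and it determines the next token. Each "write" row stands for two instructions, one for each $s'\in\{\pm1\}$.

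| Token | Instruction | Probability | $h(y)$ | Next token |
|---|---|---|---|---|
| none | idle | $1-\eta$ | $0$ | none |
| none | write $s'$ | $\eta/2$ | $-s'\theta\eta^{-1}q_M(x,y)$ | $(1,s',y)$ |
| $(i,s,z)$ | write $s'$ | $\gamma/2$ | $-s'\theta\gamma^{-1}\big[q_M(x,y)+s\beta^{M-i+1}q_i(z,y)\big]$ | $(1,s',y)$ |
| $(i,s,z)$, $i<M$ | wait | $\beta$ | $0$ | $(i+1,s,z)$ |
| $(M,s,z)$ | release | $\beta$ | $s\,q_1(z,y)$ | none |

In every case $\int h\,d\mu=0$. By (4.3), $|h|\le1/4$ and $|q_1|\le1/4$. Therefore
$$g(y)=1+\frac{h(y)}{1+q_1(x,y)}$$
takes values in $[2/3,4/3]$ and satisfies $P^Lg(x)=1$. At *phase* $\ell\in\{0,\dots,L-1\}$ of the block, the position moves according to the Doob transform
$$P(u,du')\,\frac{P^{L-\ell-1}g(u')}{P^{L-\ell}g(u)}.\tag{4.4}$$
The path $(x_0,\dots,x_L)$ of the block then has density $g(x_L)$ with respect to the law of the $P$-chain started at $x$. In particular, its endpoint has $\mu$-density $1+q_1(x,y)+h(y)$.

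**Proposition 4.1 (Exact cancellation).** *Number the blocks from $0$, and start from any position and any token, or none. For every $n\ge M+1$, the path of block $n$ has the law of the stationary $P$-chain.*

*Proof.* Let $x$ be the position at the start of block $n$. Define the signed measures
$$e_n=\mathcal L(x)-\mu,\qquad O_{i,n}(A)=\mathbb E\big[s\,\mathbf 1\{\text{a token }(i,s,z)\text{ is held and }(x,z)\in A\}\big].$$
Let $o_{i,n}$ be the $z$-marginal of $O_{i,n}$, and set
$$\Lambda_n=e_nq^M+\sum_{i=1}^M\beta^{M-i+1}o_{i,n}\,q^i.$$
The table gives
$$e_{n+1}=e_nq+\beta\,o_{M,n}\,q,\qquad o_{i+1,n+1}=\beta\,o_{i,n}\quad(i<M),\qquad o_{1,n+1}=-\theta\Lambda_n.\tag{4.5}$$
In the first identity, the functions $h$ of the write instructions cancel on summing over $s'$. In the third, we multiply by $s'$ before summing, so only these functions survive. We have also used $\mu q=0$.

Substituting (4.5) in the definition of $\Lambda_{n+1}$ gives
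$$\Lambda_{n+1}=\Lambda_nq+\beta^Mo_{1,n+1}\,q=0.$$
Iterating the first two identities in (4.5) gives
$$e_{n+M}=e_nq^M+\sum_{j=0}^{M-1}\beta^{j+1}o_{M-j,n}\,q^{M-j}=\Lambda_n.$$
Thus $e_n=0$ for $n\ge M+1$, and $o_{1,n}=0$ for $n\ge2$.

A newly written token has $z$ equal to the current position, so $O_{1,n}=0$ for $n\ge2$ as well. For $i<M$,
$$O_{i+1,n+1}(dy,dz)=\beta\int O_{i,n}(dx,dz)P^L(x,dy).$$
Hence $O_{M,n}=0$ for $n\ge M+1$.

Now let $\Psi$ be a bounded function of the path of block $n$, and write $\mathbf E_x$ for expectation under the $P$-chain. Averaging over the instruction gives
$$\mathbb E\Psi=\int(\mu+e_n)(dx)\,\mathbf E_x\Psi+\beta\int O_{M,n}(dx,dz)\,\mathbf E_x\Big[\Psi\,\frac{q_1(z,x_L)}{1+q_1(x,x_L)}\Big].$$
For $n\ge M+1$, this equals $\int\mu(dx)\,\mathbf E_x\Psi$. ∎

To obtain a Markov chain at the level of single steps, give the coordinate a *record*. The record is blank if the current instruction is idle. Otherwise it consists of the instruction, together with the position and token at the start of the block. The record determines $g$. With the endpoint of the block, it also determines the next token. The step taken at phase $L-1$ includes updating the token and drawing the next instruction.

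The *ideal lift* consists of $d$ independent coordinates of this kind, with a common phase. Its state is the phase, the position in $\Omega$, and the $d$ records.

We check that it is a lift. Observed between blocks, one coordinate satisfies Doeblin's condition: it writes with probability at least $\eta$, and its endpoint density is at least $1/2$. It therefore has a stationary law. Start the coordinates independently from this law, and run them to a uniformly chosen phase. The result is a stationary law for the ideal lift. By Proposition 4.1, two consecutive positions under this law have distribution $\pi\otimes K$.

Proposition 4.1 and the independence of the coordinates also give the following, from any starting state:
$$\text{if a block ends at time }u,\text{ then }X_t\sim\pi\text{ for all }t\ge u+(M+1)L.\tag{4.6}$$

### 4.3. Reduction to $k$ Copies

Give a record *weight* $0$ if it is blank, weight $1$ if its instruction is a release, and weight $M+2-i$ if it produces a token of age $i$. Let $W$ be the total weight of the $d$ records. Call a state *overloaded* if $W>B$. Weights change only at the ends of blocks.

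**Lemma 4.2 (Overloads).** *The following hold for the ideal lift when $d$ is large.*

*(i) If $W\le(1+\frac1{8M})B$ in the current block, then the next block is overloaded with probability at most $512M^3/B$.*

*(ii) Condition the stationary law on phase $L-1$, on being overloaded, and on the position $x$. Then $W\le(1+\frac1{8M})B$ with probability $1-o(1)$, uniformly over almost all $x$.*

*Proof.* The weights of the coordinates evolve as independent Markov chains. A weight $w\ge2$ moves to $M+1$ with probability $\gamma$, and otherwise to $w-1$. A weight $w\le1$ moves to $M+1$ with probability $\eta$, and otherwise to $0$. In the first case the new weight $w'$ has mean at most $w-\frac12$. So in both cases
$$\mathbb E[w'\mid w]\le\Big(1-\frac1{4M}\Big)w+2M\eta.\tag{4.7}$$

Under the hypothesis of (i), the new total $W'$ satisfies
$$\mathbb EW'\le\Big(1-\frac1{8M}\Big)B+2M\eta d\le\Big(1-\frac1{16M}\Big)B,\qquad\operatorname{Var}W'\le(M+1)\mathbb EW'\le2MB.$$
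Chebyshev's inequality proves (i).

By (4.7), the stationary mean weight of a coordinate is at most $8M^2\eta$. At phase $L-1$ its position has law $\mu$. Given a nonblank record, its position has $\mu$-density at most $\frac43D_0$. By Bayes' formula, its mean weight given its position is $O(M^2\eta)$ almost surely.

Given the phase and $x$, the $d$ weights are independent. Reveal them in order until their sum first exceeds $B$. The excess at that moment is at most $M+1$, and the laws of the unrevealed weights are unchanged. Hence
$$\mathbb E[W-B\mid\text{phase }L-1,\ x,\ W>B]\le M+1+O(M^2\eta d).$$
By Markov's inequality, the probability of failure in (ii) is $O(M^2/B+M^3/\log^4d)=o(1)$. ∎

Define a map $\psi$ on the states of the ideal lift as follows. It always keeps the position and the phase. If the state is overloaded, it replaces the list of records by a single symbol $\dagger$. Otherwise, it replaces every point of $S$ stored in a record by its cell in the $L$-partition.

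There are at most $9MN^2$ nonblank records after this replacement. A state that is not overloaded has at most $B$ nonblank records. The image of $\psi$ is therefore $\Omega\times\mathcal V$, where for large $d$
$$|\mathcal V|\le L\big(1+(1+9dMN^2)^B\big)\le(dN)^{2B}=k.$$

Let $\kappa(z,\cdot)$ be the stationary law of the ideal lift conditioned on $\psi=z$. By changing $\kappa$ on a null set, we may assume that $\kappa(z,\cdot)$ is carried by $\psi^{-1}(z)$ for every $z$, and that Lemma 4.2(ii) holds for every $x$. To do this, use a fixed list of records for each label on the exceptional set. For the labels containing $\dagger$, choose a list with $B<W\le B+M+1$.

The *reduced lift* moves from $z$ by drawing a state from $\kappa(z,\cdot)$, taking one step of the ideal lift, and applying $\psi$. Start it from the image under $\psi$ of the ideal stationary law. Its first two states then have the same joint law as the images of two consecutive stationary states of the ideal lift. So this image law is stationary, and the reduced lift is a $k$-lift of $K$.

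### 4.4. Proof of Theorem 3

We couple the reduced lift with the ideal lift.

Consider two ideal states that are not overloaded and have the same image under $\psi$. In each coordinate, their functions $g$ differ by $O(d^{-3}/\eta)=O(d^{-2})$ in the supremum norm, by (4.2) and (4.3). Since $g\in[2/3,4/3]$, their kernels (4.4) differ by $O(d^{-2})$ in total variation. If we use the same new positions and the same choices of instruction, the next states again have the same image.

It follows that, while the ideal lift is not overloaded, we can keep the reduced lift equal to its image, with failure probability $O(1/d)$ per step.

Suppose first that the initial label does not contain $\dagger$. Start the ideal lift at any preimage of the initial state. There are $M+2$ block ends up to time $t_0$. By Lemma 4.2(i), the coupling succeeds up to time $t_0$ except with probability
$$O(t_0/d)+O(M^4/B)=o(1).$$

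Suppose next that the initial label contains $\dagger$. It continues to do so until the phase is $L-1$. At that time the reduced lift draws an ideal state from $\kappa$. Start the ideal lift from this state, and let both chains use the same next step. By Lemma 4.2(ii), the drawn state satisfies the hypothesis of Lemma 4.2(i) with probability $1-o(1)$. The coupling again succeeds up to time $t_0$ with probability $1-o(1)$.

In both cases the ideal lift ends a block by time $L$. By (4.6), its position at time $t_0=(M+2)L$ has law exactly $\pi$. This proves the theorem. ∎

## 5. Derivation of Theorem 1 from Theorems 2 and 3

*Proof of part (a).* The operator $R$ is self-adjoint and Hilbert–Schmidt. So it has a real eigenfunction $\phi$ with mean $0$, norm $1$ and eigenvalue $\zeta=\pm\rho$. Replacing $\phi$ by $\zeta^{-1}R\phi$, we may assume that $\phi$ is bounded and that $P\phi=\zeta\phi$ everywhere.

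Let $F(x)=(\phi(x_1),\dots,\phi(x_d))$. By Hoeffding's lemma, (2.1) holds with $\sigma=\|\phi\|_\infty$. Also $\int\big||F|^2-d\big|\,d\pi\le\sigma\sqrt d$. Theorem 2 therefore gives a constant $C_1=C_1(P)$ such that every stationary $k$-lift satisfies
$$\mathbb E\big|\langle F(X_0),F(X_t)\rangle-\zeta^td\big|\le C_1(\sqrt d+\log k)=C_1\rho^{t_*}d.$$
By Markov's inequality,
$$\mathbb P\Big[|\langle F(X_0),F(X_t)\rangle|\le\tfrac12\rho^td\Big]\le2C_1\rho^{t_*-t}.\tag{5.1}$$

For two independent samples from $\pi$, the same inner product has second moment $d$. The event in (5.1) then has probability at least $1-2\rho^{t_*-t}$. Hence
$$\sup_z\|\mathcal L_z(X_t)-\pi\|_{TV}\ge\|\mathcal L(X_0,X_t)-\pi\otimes\pi\|_{TV}\ge1-(2C_1+2)\rho^{t_*-t}.$$
This proves $\overline\tau(\epsilon)\ge t_*-C$. The case $k=1$ is the lower bound on $\tau(\epsilon)$. For the upper bound on $\tau(\epsilon)$, the Cauchy–Schwarz inequality gives
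$$4\|K^t(x,\cdot)-\pi\|_{TV}^2\le\prod_{i=1}^d\big(1+r_{2t}(x_i,x_i)\big)-1\le e^{dD\rho^{2t}}-1.\qquad∎$$

If $\log k\le\sqrt d$, then $t_*=\frac{\log d}{2\lambda}+O(1)$, so $K$ itself satisfies parts (b) and (c). We assume below that $\log k\ge\sqrt d$.

*Proof of part (b).* Take $L=\lceil\sqrt{\log d}\rceil$ and put $u=(4D_0d^3)^{-1/(L-2)}$. The squares of the eigenvalues of $R$ sum to at most $D_0$. So the eigenfunctions whose eigenvalues exceed $u$ in absolute value span a space of dimension $J\le D_0/u^2$.

The projections of the functions $r_1(x,\cdot)$ onto this space lie in a ball of radius $\sqrt{D_0}$. By the usual volume bound, this ball can be divided into $N\le(1+8D_0d^3)^J$ Borel sets of diameter at most $d^{-3}/(2\sqrt{D_0})$. Pull this partition back to $S$. For $x,x'$ in the same cell, (4.1) gives
$$|r_L(x,y)-r_L(x',y)|\le\sqrt{D_0}\Big(\frac{d^{-3}}{2\sqrt{D_0}}+2\sqrt{D_0}\,u^{L-2}\Big)=d^{-3}.$$
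We have an $L$-partition with $\log\log(dN)=O(\sqrt{\log d})$, and Theorem 3 gives part (b).

If $S$ is finite, the partition into points is an $L$-partition. In the Lipschitz case, a grid with $d^{O(1)}$ cells is a $2$-partition, and hence an $L$-partition for all $L\ge2$. In both cases we may take $L=\lceil2\lambda^{-1}\log\log d\rceil$, which gives the error $O(\log\log d)$. ∎

*Proof of part (c).* The lift of Theorem 3 has a periodic phase, so we must modify it to make the label mix. Let $\delta=o(1)$ bound the distance of its position from $\pi$ at all times $t\ge t_0$, from every start.

After each step, independently with probability $1/t_0$, *refresh* the label by drawing it from its stationary conditional law given the position. Refreshing preserves $\widehat\pi$ and does not change the position, so the new chain is again a $k$-lift.

The gaps between refreshes, counted from time $0$, are geometric with mean $t_0$. Each has length at least $t_0$ with probability $(1-1/t_0)^{t_0-1}\ge1/e$. Let $H$ be the end of the first gap of length at least $t_0$. By Wald's identity, $\mathbb EH\le et_0$.

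Condition on all the refresh times. The position at time $H$ is within $\delta$ of $\pi$. After the refresh, the whole state is within $\delta$ of $\widehat\pi$, and later steps do not increase this distance. Thus
$$\sup_z\|\mathcal L_z(\widehat X_t)-\widehat\pi\|_{TV}\le\delta+\mathbb P[H>t].$$
At $t=11t_0$, the right side is at most $\delta+e/11$, which is less than $1/4$ for large $d$.

For $0<v\le1$, considering only the first gap gives
$$\mathbb P[H\le(1+v)t_0]\ge e^{-1}(1-e^{-v})\ge0.23\,v.$$
Taking $v=5(1-\epsilon)$ proves $\widehat\tau(\epsilon)\le(6-5\epsilon)t_0$ for large $d$. ∎

## Appendix A. Lazy Kernels

The kernels in [11] hold with probability at least $1/2$. A lift of such a kernel can also rearrange the holding times. We show that, for product chains, this changes the leading term by at most a factor $1-\epsilon$.

**Proposition A.1.** *Let Assumptions 2.2 hold, suppose that $\mu$ has no atoms, and let $K'=\frac12(I+K)$. Fix $0<\epsilon<1$ and let $1\le k\le e^d$. Every $k$-lift of $K'$ satisfies*
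$$\overline\tau(\epsilon)\ge2(1-\epsilon)t_*-o(\log d),$$
*and some $k$-lift of $K'$ satisfies $\overline\tau(\epsilon)\le2t_*+o(\log d)$. In particular, if $\tau'$ is the mixing time of $K'$, then every lift with at most $e^{\sqrt d}$ copies satisfies $\widehat\tau\ge(\frac34-o(1))\tau'$.*

*Proof.* Let $\widehat K$ be the kernel given by Theorem 1(b) with error $\epsilon/2$. Then $\frac12(I+\widehat K)$ is a $k$-lift of $K'$. By time $2T+(\log d)^{2/3}$ it has taken at least $T$ steps of $\widehat K$, with probability $1-o(1)$. This proves the upper bound. Applied to $K$ itself, the argument also gives $\tau'\le(1+o(1))\lambda^{-1}\log d$.

For the lower bound, take a two-sided stationary $k$-lift of $K'$. Say that it *moves* at time $j$ if $X_j\ne X_{j-1}$. Since $\mu$ has no atoms, this has probability $1/2$, and given a move, $(X_{j-1},X_j)$ has law $\pi\otimes K$.

Condition on a move at time $0$. The states at the successive move times form a Markov chain, by the strong Markov property. This chain is stationary, because a first-return map preserves the conditioned measure. Its consecutive positions have law $\pi\otimes K$. So it is a $k$-lift of $K$, and (5.1) applies to it.

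Put $t=\overline\tau(\epsilon)$ and $n=\lfloor t_*-2\lambda^{-1}\log\log d\rfloor$. We may assume that $t\le2t_*$ and $n\ge1$, since otherwise the claim is immediate. Let $N_t$ be the number of moves at times $1,\dots,t$, and let
$$A=\big\{|\langle F(X_0),F(X_t)\rangle|\le\sqrt d\log d\big\}.$$
For two independent samples from $\pi$, this event has probability $1-o(1)$. Hence $\mathbb P[A]\ge1-\epsilon-o(1)$.

On the other hand, $\frac12\rho^id\ge\sqrt d\log d$ for all $i\le n$ when $d$ is large. A union bound over the time of the first move and the number of moves, together with (5.1), gives
$$\mathbb P[A,\ N_t\le n]\le\pi\big(|F|^2\le\sqrt d\log d\big)+\frac t2\sum_{i=1}^n2C_1\rho^{t_*-i}=o(1)+O\Big(\frac t{\log^2d}\Big)=o(1).$$
Therefore $t/2=\mathbb EN_t\ge(1-\epsilon-o(1))\,n$, which proves the lower bound. The last assertion follows on taking $\epsilon=1/4$. ∎
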